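# Three-User Cognitive Radio Networks with Primary-Only Message Sharing: An Approximate Capacity Region for the Gaussian Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inner and outer bounds are derived for the real three-user Gaussian interference channel in which two cognitive senders know the primary message noncausally, but not each other's messages. The four cross gains leaving the cognitive senders are assumed nonzero, and no symmetry is assumed. The outer bound is an explicit polytope. It is achievable to within $11\Omega+66$ bits per user, where $\Omega$ measures how well two cross ratios of the gains can be approximated by rationals. Conversely, the worst-case gap over all powers and noise variances is at least $\Omega/138-2$. The polytope is therefore within a constant of the capacity region exactly when both cross ratios are irrational and not Liouville numbers, which holds for almost all gains. For such gains and a common power $P$, the sum capacity is $\frac34\log P+O(1)$, whereas the Gaussian regions of Nagananda, Mohapatra, Murthy and Kishore give at most $\frac12\log P+O(1)$.

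## I. Introduction

A cognitive radio (CR) that knows the message of a primary user can relay that message and precode against it [2]. With three users there are several ways to distribute this knowledge. Nagananda et al. [1] studied three of them: cumulative (CuMS), primary-only (PrMS) and cognitive-only (CoMS) message sharing. Their main theorem gives achievable rate regions, which they evaluate on the Gaussian channel with Gaussian auxiliary variables. It does not say how close these regions are to capacity. This paper addresses that question for the Gaussian PrMS channel.

*Related work:* The two-user Gaussian CR channel is known to within a constant gap [3]. For CuMS and CoMS, Maamari et al. approximated the sum capacity of symmetric channels [4], [5], and Mirmohseni et al. found the CoMS capacity region under strong interference [6]. For PrMS, lattice codes give exact or approximate capacity results in certain regimes, provided the cognitive pairs do not interfere with each other [7], [8]. We know of no earlier constant-gap approximation of the fully connected PrMS capacity region; see the survey [5].

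Interference alignment gives a generic three-user channel $3/2$ degrees of freedom [9], [10], and sharing one message does not raise this number [9]. In ordinary interference channels, rational gains lower it [11], [12]. Constant-gap results for the X channel [13] and the symmetric interference channel [14] hold outside sets of gains that depend on the signal-to-noise ratio (SNR).

*Our contribution:* We assume that the cross gains leaving the cognitive senders are nonzero, and prove three results.

1. The capacity region lies in an explicit polytope.
2. The PrMS region of [1, Thm. 3.1], evaluated with suitable non-Gaussian variables, reaches this polytope up to a gap controlled by two cross ratios of the gains. Outside a null set of gains that does not depend on the SNR, the gap is bounded over all powers and noise variances.
3. The dependence of the worst-case gap on the cross ratios is sharp up to universal constants.

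Several ingredients come from earlier work. Level-by-level alignment is due to Bresler et al. [15]. Discrete inputs with interference treated as noise were used in [16], [17]. Viewing an unintended receiver as a disturbance constraint follows [18]. The precoder is a Gel'fand–Pinsker code [19] whose auxiliary variable imitates the channel output, as in [3]. The Fourier averaging is modelled on Kaufman's proof of the projection theorem [20]. The outer bounds use submodularity of the entropy of sums [21] and, following [11], [12], a sumset inequality.

Section II describes the model, and Section III gives the coding theorem. Section IV contains the main theorem, its corollaries and the outer bounds. Section V discusses the results, and Section VI concludes. Two longer arguments and the proofs of the corollaries are in the Appendices.

## II. Channel Model and Preliminaries

Logarithms are to base 2, and $[x]_c=\min\{c,\max\{x,0\}\}$. For $k\in\{2,3\}$, the other cognitive index is written $k'$.

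### A. Message-Sharing Mechanism

The messages $M_1,M_2,M_3$ are independent and uniform. Sender 1 encodes $M_1$, sender $k\in\{2,3\}$ encodes $(M_1,M_k)$, and each receiver decodes its own message. The gains $a_{kj}$ are real, with $a_{kk}=1$. The powers are $P_j>0$ and the noise variances are $N_k>0$. After normalization,
$$Y_k=\sum_{j=1}^3 g_{kj}X_j+Z_k,\qquad g_{kj}=a_{kj}\sqrt{P_j/N_k},\qquad k=1,2,3,$$
where $Z_k\sim\mathcal N(0,1)$ and each input has average power at most 1. Throughout, we assume
$$a_{12}\,a_{13}\,a_{23}\,a_{32}\ne0. \tag{1}$$
The capacity region $\mathfrak C$ is the closure of the set of rate triples achievable with vanishing average error probability. Put
$$C_1=\tfrac12\log\bigl(1+(|g_{11}|+|g_{12}|+|g_{13}|)^2\bigr).$$

### B. Signal Levels

The *level* of a signal is the logarithm of its amplitude at receiver 1. For $j,k\in\{2,3\}$, let
$$c_j=\log|g_{1j}|,\qquad b_{kj}=\log|g_{1j}/g_{kj}|.$$
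Sender $j$ can reach levels up to $c_j$. Its levels below $b_{kj}$ arrive under the noise at receiver $k$.

Sort the seven *breakpoints* $0,c_2,c_3,b_{22},b_{23},b_{32},b_{33}$ as $t_0\ge\dots\ge t_6$. For $l=1,\dots,6$, *cell* $l$ is the interval $[t_l,t_{l-1}]$. It is *usable* by sender $j$ if it lies in $[b_{jj},c_j]$.

An *allocation* consists of twelve numbers $r_{jl}\in[0,t_{l-1}-t_l]$, with $r_{jl}=0$ unless cell $l$ is usable by sender $j$. Sender $j$ *occupies* the top $r_{jl}$ levels of cell $l$. The total length that it occupies above level $t$ is
$$f_j(t)=\sum_{l=1}^6[t_{l-1}-t]_{r_{jl}}.$$
For $k=2,3$, define
$$\Phi_k(s)=s+f_2(b_{k2}+s)+f_3(b_{k3}+s),\qquad \mu_k=\min_{s\ge0}\Phi_k(s).$$
Let $\mathfrak O$ be the set of nonnegative triples that satisfy, for some allocation,
$$R_1\le C_1-\sum_{l:\,t_l\ge0}\max\{r_{2l},r_{3l}\}, \tag{2}$$
$$R_k\le \mu_k-f_{k'}(b_{kk'})+\tfrac12,\qquad k=2,3. \tag{3}$$

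Each $f_j$ is concave on each cell. Hence $\mu_k$ is attained at $s=0$, or where $b_{k2}+s$ or $b_{k3}+s$ is a breakpoint. For fixed $s$, $\Phi_k(s)$ is concave and piecewise linear in the allocation, while $f_{k'}(b_{kk'})$ is linear in it. So $\mathfrak O$ is a polytope, computable by linear programming. Its *gap* to capacity is
$$\Delta=\inf\bigl\{\gamma\ge0:\ ((R_i-\gamma)^+)_{i=1}^3\in\mathfrak C\ \text{ for all } (R_1,R_2,R_3)\in\mathfrak O\bigr\}.$$

### C. Cross Ratios

The cross ratios $\rho_k=g_{kk'}g_{1k}/(g_{kk}g_{1k'})$ do not depend on the powers or noise variances:
$$\rho_2=\frac{a_{12}a_{23}}{a_{13}},\qquad \rho_3=\frac{a_{13}a_{32}}{a_{12}}.$$
For nonzero integers $p,q$, define
$$\ell(p,q)=\log(1+\max\{|p|,|q|\}),\qquad e_\rho(p,q)=\log\frac{\max\{1,|\rho|\}}{|p-q\rho|},$$
with $e_\rho(p,q)=\infty$ if $\rho=p/q$. For $\nu\in[1,\infty]$, let
$$\omega_\nu(\rho)=\max\Bigl\{1,\ \sup_{p,q\ne0}\frac{\min\{\nu,e_\rho(p,q)\}}{\ell(p,q)}\Bigr\}. \tag{4}$$
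This quantity is unchanged by $\rho\mapsto-\rho$ and by $\rho\mapsto1/\rho$. By the definition of Liouville numbers, $\omega_\infty(\rho)$ is finite exactly when $\rho$ is irrational and not Liouville.

### D. Probability Distributions

Let $\mathcal P$ be the set of laws, on Euclidean alphabets, of the form
$$p(q)\,p(w|q)\,p(x_1|w,q)\prod_{k=2}^3p(u_k|w,q)\,p(x_k|u_k,w,q),$$
such that $\mathbb E X_j^2<1$ for all $j$ and the mutual informations in (5) below are finite.

## III. Achievability Theorem and Proof

The following statement is the region $\mathfrak R^2_{\rm PrMS}$ of [1] with constant public auxiliaries, and it is not new. We include a proof because we need continuous alphabets and power constraints.

**Theorem 3.1.** *For every law in $\mathcal P$, the nonnegative triples satisfying*
$$R_1\le I(W;Y_1|Q),\qquad R_k\le\bigl(I(U_k;Y_k|Q)-I(U_k;W|Q)\bigr)^+,\quad k=2,3, \tag{5}$$
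*belong to $\mathfrak C$.*

*Proof.* Fix $\epsilon>0$ and write $I_k=I(U_k;W|Q)$. Bold letters denote sequences of length $n$, and their laws are product laws.

### A. Codebook Generation

Draw $\mathbf q$. For each $m_1$, draw $\mathbf w(m_1)$ from $p(\mathbf w|\mathbf q)$. For $k=2,3$ and each $m_k$, draw a bin of $\lceil2^{n(I_k+2\epsilon)}\rceil$ words from $p(\mathbf u_k|\mathbf q)$. All words are independent given $\mathbf q$.

### B. Encoding & Transmission

Let $\mathbf w=\mathbf w(M_1)$, $\gamma_k=n(I_k+\epsilon)$ and $\iota_k=\log\frac{p(\mathbf u_k|\mathbf w,\mathbf q)}{p(\mathbf u_k|\mathbf q)}$. Sender $k$ scans bin $M_k$. It accepts each word with probability $2^{\iota_k-\gamma_k}\mathbb 1\{\iota_k\le\gamma_k\}$ and keeps the first accepted word. Each sender then draws its input from the appropriate conditional law. It sends zero instead if its scan fails or its input violates the power constraint.

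### C. Decoding

Receiver 1 looks for the unique word whose information density with $\mathbf y_1$, given $\mathbf q$, exceeds $n(I(W;Y_1|Q)-\epsilon)$. Receiver $k$ looks for the unique bin containing a word whose information density with $\mathbf y_k$ exceeds $n(I(U_k;Y_k|Q)-\epsilon)$. A receiver of rate zero need not decode.

### D. Analysis of the Probabilities of Error

Let $\pi_k$ be the probability of $\{\iota_k\le\gamma_k\}$ under $p(\mathbf u_k|\mathbf w,\mathbf q)$. By the law of large numbers, $\pi_k\to1$ in probability. Given $(\mathbf w,\mathbf q)$, each trial succeeds with probability $2^{-\gamma_k}\pi_k$, so the scan fails with probability at most $\exp(-\pi_k2^{n\epsilon})$.

The accepted word has law $p(\mathbf u_k|\mathbf w,\mathbf q)$ conditioned on $\{\iota_k\le\gamma_k\}$, and the two scans are conditionally independent. The selected words, inputs and outputs are therefore within $o(1)$ of the product law in total variation. Thus, with probability tending to one, the power constraints hold and the selected words pass their tests.

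A word belonging to a wrong message is independent of the output given $\mathbf q$. It passes a threshold $\gamma$ with probability at most $2^{-\gamma}$. The union bound now gives (5) as $\epsilon\to0$. Fixing the codebook and the senders' local randomness yields a deterministic code. ∎

## IV. The Gaussian Case

### A. The Gaussian CR Channel

**Theorem 4.1.** *Fix gains satisfying (1). Let $\nu\in[1,\infty]$ and $\Omega=\max\{\omega_\nu(\rho_2),\omega_\nu(\rho_3)\}$.*

*(a) $\mathfrak C\subseteq\mathfrak O$ for all powers and noise variances.*

*(b) If $\min\{|g_{22}|,|g_{33}|\}\le2^\nu$, then $\Delta\le11\Omega+66$. The rates of Theorem 3.1 achieve this bound.*

*(c) The supremum of $\Delta$ over the powers and noise variances allowed in (b) is at least $\Omega/138-2$.*

*In particular, taking $\nu=\infty$, the gap is bounded over all powers and noise variances if and only if $\rho_2$ and $\rho_3$ are both irrational and not Liouville.*

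Parts (a) and (c) are proved in Section IV-C.

*Proof of (b).* Assume $\Omega<\infty$ and set $L=\lceil\Omega\rceil+1$. Fix an allocation and round every $r_{jl}$ down to an integer. This does not decrease the right side of (2). It lowers $f_k$ by at most 6, and it does not increase the occupied length $f_{k'}(b_{kk'})-f_{k'}(b_{kk'}+s)$. So the right side of (3) drops by at most 6. From now on, the allocation is integral.

*1) Blocks.* Put $\kappa_l=\lfloor\min\{r_{2l},r_{3l}\}/L\rfloor$ if $t_l\ge0$, and $\kappa_l=0$ otherwise. Cut the top $L\kappa_l$ levels of cell $l$ into $L$ *shared blocks* of length $\kappa_l$, each used by both cognitive senders. The remaining $r_{jl}-L\kappa_l$ levels occupied by sender $j$ form one *private block*. Discard blocks of length zero. Since $c_j-b_{jj}=\log|g_{jj}|$, the hypothesis gives
$$L\kappa_l\le\nu. \tag{6}$$

A cell usable by both senders lies between $\max\{b_{22},b_{33}\}$ and $\min\{c_2,c_3\}$. Only the breakpoints $0,b_{23},b_{32}$ can lie strictly between these two numbers. So at most four such cells have positive length, and at most three of them lie above level 0. The number of blocks is therefore $B\le3L+10$, and each sender uses at most $3L+6$ of them.

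*2) Inputs.* Give each block an independent scale $\lambda$, uniform on $[1,2]$, and let $Q$ be the vector of these scales. For each block $[u-\kappa,u]$ that it uses, sender $j$ forms the term
$$\lambda\,2^{u-\kappa}D,$$
where $D$ is uniform on $2^\kappa$ points with unit spacing and mean zero. All the variables $D$ are independent. In a shared block the two senders use the same $\lambda$.

Let $S_j$ be the sum of the terms of sender $j$. Given $Q$, a term has variance at most $4^u/3$, and the tops $u$ of one sender's blocks differ by at least 1. Hence
$$\text{the terms of }S_j\text{ below level }t\text{ have total variance at most }\tfrac49\,4^t. \tag{7}$$

Let $W\sim\mathcal N(0,1)$ be independent of all these variables, and set
$$X_1=\frac W{\sqrt2},\qquad X_j=\operatorname{sgn}(g_{1j})\frac W{\sqrt2}+\frac{S_j}{g_{1j}},\quad j=2,3.$$
By (7), each input has power at most $\frac12+\frac49<1$.

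For $k=2,3$ we can write $Y_k=\beta_kW+T_k$, where $\beta_k$ is a constant and
$$T_k=\frac{g_{kk}}{g_{1k}}S_k+E_k,\qquad E_k=\frac{g_{kk'}}{g_{1k'}}S_{k'}+Z_k.$$
Given $Q$, let $E_k'$ be a copy of $E_k$ that is independent of everything else. Take
$$U_k=\beta_kW+\frac{g_{kk}}{g_{1k}}S_k+E_k'.$$
The pairs $(U_2,X_2)$ and $(U_3,X_3)$ are independent given $(W,Q)$. The outputs and the $U_k$ have finite variance and contain independent Gaussian noise, so the mutual informations in (5) are finite. This law belongs to $\mathcal P$.

*3) The primary rate.* We have $Y_1=2^{-1/2}\bigl(\sum_j|g_{1j}|\bigr)W+S_2+S_3+Z_1$. Therefore
$$h(Y_1|Q)\ge h(Z_1)+C_1-\tfrac12.$$
Given $Q$, the sum of the two terms of a shared block takes fewer than $2^{\kappa_l+1}$ values. So a cell above level 0 contributes to $S_2+S_3$ a variable of entropy at most
$$L(\kappa_l+1)+r_{2l}+r_{3l}-2L\kappa_l\le\max\{r_{2l},r_{3l}\}+2L.$$
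The term $2L$ is needed only when both senders occupy the cell, which happens in at most three of these cells. By (7), the terms below level 0 have total variance at most $8/9$. Hence
$$I(W;Y_1|Q)\ge C_1-\sum_{l:\,t_l\ge0}\max\{r_{2l},r_{3l}\}-6L-1. \tag{8}$$

*4) The cognitive rates.* Since $U_k-Y_k=E_k'-E_k$,
$$I(U_k;Y_k|Q)-I(U_k;W|Q)=h(U_k|W,Q)-h(U_k|Y_k,Q)\ge h(T_k|Q)-h(E_k'-E_k|Q).$$
Every block of sender $k'$ lies either above or below the breakpoint $b_{kk'}$. A block of length $\kappa$ above it contributes fewer than $2^{\kappa+1}$ values to $E_k'-E_k$. By (7), the other blocks and the noise have total variance at most $26/9$. As $\frac12\log(2\pi e\cdot26/9)<2.82$,
$$h(E_k'-E_k|Q)\le f_{k'}(b_{kk'})+3L+6+2.82. \tag{9}$$
The remaining estimate is proved in Appendix A.

**Lemma 4.2.** *For the law above, $h(T_k|Q)\ge\mu_k-2-B\log5-\log(2B+1)$.*

Counting the rounding and the $\frac12$ in (3), each cognitive user loses at most
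$$6.5+2+(3L+10)\log5+\log(6L+21)+3L+8.82\le11L+44,$$
where we used $L\ge2$. By (8), the primary user loses less. Finally, $L\le\Omega+2$. ∎

### B. Extensions

The following corollaries assume (1) and are proved in Appendix C. The first bounds the gap for typical gains.

**Corollary 4.3.** *Let $0<\varepsilon<1$. Suppose the gains are random, and each $\log|\rho_k|$ is uniform on an interval between consecutive integers. With probability at least $1-\varepsilon$,*
$$\Delta\le121+11\log(1/\varepsilon)$$
*simultaneously for all powers and noise variances.*

In the next two corollaries the gains and noise variances are fixed, and $P_1=P_2=P_3=P\to\infty$. The implied constants may depend on the fixed parameters. The sum capacity is denoted by $C_\Sigma$.

**Corollary 4.4.** *Let $\Lambda(P)=\frac34\log P-C_\Sigma$.*

1. *If both cross ratios are irrational and not Liouville, then $\mathfrak C$ is within $O(1)$ of $\{R\ge0:R_i+R_j\le\frac12\log P\text{ for }i\ne j\}$, and $\Lambda(P)=O(1)$.*
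2. *If both are irrational and at least one is Liouville, then $\Lambda(P)$ is $o(\log P)$ but unbounded.*
3. *If at least one is rational, then $\liminf\Lambda(P)/\log P>0$.*

**Corollary 4.5.** *Evaluate the two PrMS regions of [1, App. B] with inputs and auxiliaries that are jointly Gaussian given $Q$. Take $W_0,W_1$ independent given $Q$, as in the codebook of [1]. The convex hull of these regions and the extra PrMS points of [1, Sec. IV-B] has sum rate at most $\frac12\log P+O(1)$.*

The last corollary needs no arithmetic condition.

**Corollary 4.6.** *Fix $\alpha\ge0$ with $\alpha\ne1$. Let $g_{kk}^2=P$ and $g_{kj}^2=P^\alpha$ for $k\ne j$, with arbitrary signs. As $P\to\infty$, we have $\Delta=O(1)$ and $C_\Sigma=\frac{d(\alpha)}2\log P+O(1)$, where*

| $\alpha$ | $[0,\frac12]$ | $[\frac12,\frac23]$ | $[\frac23,1)$ | $(1,2]$ | $[2,\infty)$ |
|---|---|---|---|---|---|
| $d(\alpha)$ | $3-2\alpha$ | $2$ | $3-\frac32\alpha$ | $\frac32\alpha$ | $1+\alpha$ |

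### C. Outer Bounds

Fix a code of length $n$. For a function $V\in\mathbb R^n$ of the messages and an independent standard Gaussian vector $Z$, define
$$J(V)=\tfrac1nI(V;V+Z|M_1)=\tfrac1n\bigl(h(V+Z|M_1)-h(Z)\bigr).$$
Then $J(-V)=J(V)$ and $0\le J(V)\le\frac12\log(1+\mathbb E\|V\|^2/n)$. If $V,V'$ are independent given $M_1$ and $s\ge0$, then
$$J(V)\le J(V+V')\le J(V)+J(V'), \tag{10}$$
$$0\le J(V)-J(2^{-s}V)\le J(V+V')-J\bigl(2^{-s}(V+V')\bigr)\le s. \tag{11}$$
Inequality (10) follows from the chain rule and data processing. For (11), let $Z'$ be an independent Gaussian vector with variance $4^s-1$ per coordinate. Then
$$J(V)-J(2^{-s}V)=s-\tfrac1nI(Z';V+Z+Z'|M_1).$$
The last mutual information equals $ns$ when $V=0$. It cannot increase when a conditionally independent vector is added to $V$. This proves (11).

Write $V_j=g_{1j}X_j^n$ for $j=2,3$. Given $M_1$, the input $X_1^n$ is constant and $V_2,V_3$ are independent. Along a reliable sequence of codes, Fano's inequality applied to $I(M_1;Y_1^n)$ and $I(M_k;Y_k^n|M_1)$ gives
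$$R_1\le C_1-J(V_2+V_3)+o(1), \tag{12}$$
$$R_k\le J(g_{kk}X_k^n+g_{kk'}X_{k'}^n)-J(g_{kk'}X_{k'}^n)+o(1). \tag{13}$$

*Proof of Theorem 4.1(a).* Let $F_j(t)=J(2^{-t}V_j)$. By (11), $F_j$ is nonincreasing and 1-Lipschitz. The power constraint gives $F_j(c_j)\le\frac12$. Set $r_{jl}=F_j(t_l)-F_j(t_{l-1})$ on the cells usable by sender $j$, and $r_{jl}=0$ elsewhere. This is an allocation.

By (11), for each cell,
$$J\bigl(2^{-t_l}(V_2+V_3)\bigr)-J\bigl(2^{-t_{l-1}}(V_2+V_3)\bigr)\ge\max\{r_{2l},r_{3l}\}.$$
Summing over the cells above level 0 and using (12) gives (2) up to $o(1)$.

If $t$ lies in a usable cell $l$, then $F_j(t)-F_j(t_{l-1})\le[t_{l-1}-t]_{r_{jl}}$. Summing over cells, and using monotonicity of $F_j$ elsewhere, we obtain
$$F_j(t)\le f_j(t)+\tfrac12\quad\text{for } t\ge b_{jj},$$
$$F_j(b)-F_j(b+s)\ge f_j(b)-f_j(b+s)\quad\text{for every breakpoint } b \text{ and } s\ge0.$$
By (13), (11) and (10), for every $s\ge0$,
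$$\begin{aligned}
R_k-o(1)&\le s+F_k(b_{kk}+s)+F_{k'}(b_{kk'}+s)-F_{k'}(b_{kk'})\\
&\le\Phi_k(s)-f_{k'}(b_{kk'})+\tfrac12 .
\end{aligned}$$
This is (3) up to $o(1)$. The allocations form a compact set, so passing to a convergent subsequence completes the proof. ∎

The second outer bound depends on the arithmetic of the gains. It is proved in Appendix B.

**Theorem 4.7.** *Let $k\in\{2,3\}$, and let $p,q$ be nonzero integers. Let $v$ be finite with $1\le v\le e_{\rho_k}(p,q)$, and let $\eta\ge0$. Suppose $|g_{1j}|\le2^v$ and $|g_{jj}|\le2^\eta|g_{1j}|$ for $j=2,3$. Then every triple in $\mathfrak C$ satisfies*
$$R_k\le\eta+\ell(p,q)\,(17\delta+97),\qquad\text{where }\ \delta=2(C_1-R_1)-R_2-R_3+2\eta.$$

*Proof of Theorem 4.1(c).* We may assume $\Omega>1$. Take $k,p,q$ and a finite $v$ with $1\le v\le\min\{\nu,e_{\rho_k}(p,q)\}$, and write $\ell=\ell(p,q)$. Choose $N_1=1$, $P_j=4^v/a_{1j}^2$ and $N_j=P_j/4^v$ for $j=2,3$. Then $|g_{1j}|=|g_{jj}|=2^v$, so $c_j=v$ and $b_{jj}=0$.

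Let both senders occupy exactly the levels $[v/2,v]$. This is an allocation, and
$$\Phi_j(s)-f_{j'}(b_{jj'})\ge s+[v-s]_{v/2}-\min\{s,v/2\}\ge v/2,\qquad j=2,3.$$
Hence $(C_1-v/2,\,v/2,\,v/2)\in\mathfrak O$.

For $\gamma>\Delta$, lower each coordinate by $\gamma$, stopping at zero. The resulting triple lies in $\mathfrak C$, and with $\eta=0$ it has $\delta\le4\gamma$. Theorem 4.7 gives $v/2-\gamma\le\ell(68\gamma+97)$. Since $\ell\ge1$, it follows that $\gamma\ge v/(138\ell)-2$. Taking the supremum over $k,p,q,v$ proves the claim. ∎

## V. Discussion

1. *Comparison with [1].* For generic gains, the Gaussian inner bounds of [1] have sum rate at most $\frac12\log P+O(1)$, while its outer bounds allow $\frac32\log P+O(1)$. Theorem 4.1 replaces this unbounded gap by a bounded one on the whole region. The loss in the inner bounds comes from the Gaussian choice of variables, since the general formula of [1] is approximately optimal for such gains even without public messages.

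2. *The value of the primary message.* The polytope does not involve $a_{21}$ or $a_{31}$. When the gap is bounded, interference from sender 1 therefore costs only a bounded number of bits. In the symmetric case, $d(\alpha)$ exceeds the value without message sharing [22] for $0<\alpha<\frac23$ and for $\alpha>2$. It equals that value for $\frac23\le\alpha\le2$, $\alpha\ne1$.

3. *Limitations.* The constants are large and have not been optimized, so the inner bound is informative only at high SNR. For rational or Liouville cross ratios, we determine the order of the worst-case gap to $\mathfrak O$, but not the capacity region to within a constant. The numerical example of [1] is of this kind, with $\rho_2=\rho_3=11/20$.

## VI. Conclusions

For the real Gaussian PrMS channel satisfying (1), we gave a polyhedral outer bound and determined its worst-case distance from the capacity region up to universal constants. For almost all gains, this characterizes the capacity region to within a gap that does not depend on the powers or noise variances. The exact pre-log for rational cross ratios is left open.

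## Appendix A: Proof of Lemma 4.2

Let $\varphi_Q$ be the density of $T_k$ given $Q$. Two applications of Jensen's inequality give $h(T_k|Q)\ge-\log\mathbb E\int\varphi_Q^2$. By Plancherel's theorem and the independence of the scales,
$$\mathbb E\int\varphi_Q^2=\int_{\mathbb R}e^{-4\pi^2\xi^2}\prod_{\text{blocks}}\Psi(\xi)\,d\xi. \tag{14}$$
Here, if a block contributes $\lambda G$ to $T_k$, then $\Psi(\xi)=\int_1^2|\mathbb E\,e^{2\pi i\lambda\xi G}|^2d\lambda$.

Write $|\xi|=2^{-s-2}$. The term of sender $j$ in a block $[u-\kappa,u]$ has *height* $d=u-b_{kj}-s$. It contributes $\pm\lambda xD$ to $\xi T_k$, where $x=2^{d-\kappa-2}$. By construction,
$$\sum_{\text{terms}}[d]_\kappa=\Phi_k(s)-s. \tag{15}$$
Define $\langle d\rangle_\kappa=2(d-1)^+$ for $d<\kappa$, and $\langle d\rangle_\kappa=\kappa$ for $d\ge\kappa$. Then
$$\langle d\rangle_\kappa\ge[d]_\kappa-\mathbb 1\{0<d<\kappa\}. \tag{16}$$

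### A. Two Fourier Estimates

If $d<\kappa$, then $\lambda x<\frac12$ and so $\sin\pi\lambda x\ge2x$. Hence, for every $\lambda\in[1,2]$,
$$|\mathbb E\,e^{2\pi i\lambda xD}|^2=\Bigl(\frac{\sin\pi2^\kappa\lambda x}{2^\kappa\sin\pi\lambda x}\Bigr)^2\le\min\{1,2^{2-2d}\}=2^{-\langle d\rangle_\kappa}. \tag{17}$$

If $G$ is uniform on $K$ points at mutual distance at least $\frac14$, then
$$\int_1^2|\mathbb E\,e^{2\pi i\lambda G}|^2d\lambda\le5/K. \tag{18}$$
To see this, majorize the indicator of $[1,2]$ by $\frac54\operatorname{sinc}^2\bigl((\lambda-\frac32)/4\bigr)$, where $\operatorname{sinc}y=\sin(\pi y)/(\pi y)$. The majorant has integral 5, and its Fourier transform vanishes outside $(-\frac14,\frac14)$. When the square is expanded, only the $K$ diagonal terms survive.

### B. One Block

We show that $\Psi\le5\cdot2^{-w}$, with the exponent $w$ defined in each case below.

*Private block.* By (17) if $d<\kappa$, and by (18) otherwise, we may take $w=\langle d\rangle_\kappa$.

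The two terms of a shared block have heights $d$ and $d-\sigma$, where $\sigma=\bigl|\log|\rho_k|\bigr|$. Together they contribute $\pm\lambda x(D+\theta D')$, where $\theta\in\{\rho_k,1/\rho_k\}$ and $|\theta|=2^{-\sigma}$. Differences between values of $D+\theta D'$ have the form $p-q\theta$, with integers $|p|,|q|<2^\kappa$.

*Shared block with $\sigma\ge\kappa$.* Take $w=\langle d\rangle_\kappa+\langle d-\sigma\rangle_\kappa$. If $d-\sigma<\kappa$, bound the factor of $D'$ by (17), and average the factor of $D$ as for a private block. If $d-\sigma\ge\kappa$, note that $2^\kappa|\theta|\le1$ implies $|p-q\theta|\ge|\theta|$ for $(p,q)\ne(0,0)$. Since $x|\theta|\ge\frac14$, (18) applies with $K=4^\kappa$.

*Shared block with $\sigma<\kappa$.* Call such a block *crowded*, and take
$$w=\langle d\rangle_\kappa+\kappa\,\mathbb 1\{d\ge L\kappa\}.$$
If $d<L\kappa$, bound the factor of $D'$ by 1. Suppose $d\ge L\kappa$. For nonzero $p$ and $q$, (4) and (6) give
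$$\min\{\nu,-\log|p-q\theta|\}\le\Omega\kappa\le(L-1)\kappa<\nu,$$
so $|p-q\theta|\ge2^{-(L-1)\kappa}$. The same bound holds when exactly one of $p,q$ is zero, because $|\theta|>2^{-\kappa}$ and $L\ge2$. As $x\,2^{-(L-1)\kappa}\ge\frac14$, (18) applies with $K=4^\kappa$.

### C. Summing the Exponents

Crowded blocks come in groups of $L$, each group lying in one cell. If the highest term of a group has height $d$, the upper terms of its blocks have heights $d-i\kappa$ for $0\le i<L$. Moreover,
$$\sum_{i=0}^{L-1}\bigl([d-i\kappa]_\kappa+\kappa\,\mathbb 1\{d-i\kappa\ge L\kappa\}\bigr)\ge[d]_{L\kappa}+[d-L\kappa]_{L\kappa}=[d]_{2L\kappa}.$$
Let $w(s)$ be the sum of the exponents of all blocks, and let
$$w_0(s)=\sum_{\text{crowded groups}}[d]_{2L\kappa}+\sum_{\text{other terms}}[d]_\kappa.$$
The function $w_0$ is nonincreasing. Each sender has at most one term with $0<d<\kappa$, so (16) gives $w(s)\ge w_0(s)-2$.

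We claim that
$$s+w_0(s)\ge\mu_k\qquad\text{for }s\ge0. \tag{19}$$
A crowded group with $d\le0$ or $d\ge2L\kappa$ contributes at least as much to $w_0(s)$ as to the sum in (15). If all groups are of this kind, then $s+w_0(s)\ge\Phi_k(s)\ge\mu_k$.

Otherwise, let $d^*$ be the largest height among the groups with $0<d<2L\kappa$. These groups contribute at least $d^*$ to $w_0(s)$, and they contribute nothing to (15) at $s+d^*$. Every other group or term contributes at least as much to $w_0(s)$ as to (15) at $s+d^*$. Thus $s+w_0(s)\ge\Phi_k(s+d^*)\ge\mu_k$, which proves (19).

### D. Integration

The exponent of each block changes formula at no more than four values of $s$, and all its slopes are even integers. So $[0,\infty)$ splits into at most $4B+1$ intervals, on each of which $s+w(s)$ is affine with an odd integer slope. That slope has modulus at least 1. Since $s+w(s)\ge\mu_k-2$,
$$\int_0^\infty2^{-s-w(s)}ds\le\frac{(4B+1)\,2^{2-\mu_k}}{\ln2}.$$
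As $|d\xi|=(\ln2)\,2^{-s-2}ds$, the range $|\xi|\le\frac14$ contributes at most $\frac12(4B+1)5^B2^{2-\mu_k}$ to (14).

For $|\xi|>\frac14$ we have $s<0$, so $w(s)\ge w_0(0)-2\ge\mu_k-2$. Since $\int e^{-4\pi^2\xi^2}d\xi<\frac12$, this range contributes at most $\frac12\,5^B2^{2-\mu_k}$.

Therefore (14) is at most $(2B+1)5^B2^{2-\mu_k}$, which proves the lemma. ∎

## Appendix B: Proof of Theorem 4.7

We use the following inequality of Wu, Shamai and Verdú [12, App. E]. If $A,A'$ are independent, finitely supported random variables in an abelian group and $p,q$ are nonzero integers, then
$$H(qA+pA')-H(A+A')\le\bigl(7\lfloor\log|p|\rfloor+7\lfloor\log|q|\rfloor+2\bigr)\bigl(2H(A+A')-H(A)-H(A')\bigr). \tag{20}$$
Write $\rho=\rho_k$, $\ell=\ell(p,q)$ and $\tau=\max\{|p|,|q|\}$. The coefficient in (20) is at most $16\ell$. From $|p-q\rho|\le\frac12\max\{1,|\rho|\}$ we get $1/(2\tau)\le|\rho|\le2\tau$.

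Put $\delta_n=2J(V_2+V_3)-J(V_2)-J(V_3)$. By (10), (11) and (13), $R_j\le J(V_j)+\eta+o(1)$ for $j=2,3$. Together with (12) and (10), this gives
$$0\le J(V_2+V_3)-J(V_{k'})\le\delta_n\le\delta+o(1). \tag{21}$$

The difference of the two $J$ terms in (13) equals $\frac1nI(V_k;\beta(V_k+\rho V_{k'})+Z|M_1)$, where $\beta=|g_{kk}/g_{1k}|\le2^\eta$. By data processing, it is nondecreasing in $\beta$. Replacing $\beta$ by $2^\eta$ and using (11), we obtain
$$\begin{aligned}
R_k-o(1)&\le\eta+J(V_k+\rho V_{k'})-J(\rho V_{k'})\\
&\le\eta+J(V_k+\rho V_{k'})-J(V_{k'})+\ell+1.
\end{aligned} \tag{22}$$

For a function $G$ of the messages, write $\bar H(G)=H(G|M_1)/n$. Since $h(V+Z|M_1)\le H(G|M_1)+h(V-G+Z)$,
$$J(V)\le\bar H(G)+\tfrac12\log\bigl(1+\mathbb E\|V-G\|^2/n\bigr). \tag{23}$$
Conversely, suppose $G\in\mathbb Z^n$ and $\|G-V\|_\infty\le1$. Let $U$ be independent and uniform on $[-\frac12,\frac12]^n$. Then
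$$H(G|V+Z)=h(G+U|V+Z)\le h(G+U-V-Z)\le\tfrac n2\log\bigl(2\pi e\cdot\tfrac{25}{12}\bigr).$$
Since $I(G;V+Z|M_1)\le nJ(V)$, it follows that
$$\bar H(G)\le J(V)+2.6. \tag{24}$$

Let $G_j$ be $V_j$ rounded coordinatewise to the nearest integer. By (23) and (24),
$$\bar H(G_j)\ge J(V_j)-0.2,\qquad \bar H(G_2+G_3)\le J(V_2+V_3)+2.6.$$
Applying (20) for each value of $M_1$ and averaging gives
$$\bar H(qG_k+pG_{k'})\le J(V_2+V_3)+2.6+16\ell(\delta_n+5.6).$$

The vector $V_k+\rho V_{k'}$ differs from $(qG_k+pG_{k'})/q$ by
$$(V_k-G_k)+\tfrac pq(V_{k'}-G_{k'})+\bigl(\rho-\tfrac pq\bigr)V_{k'}.$$
We have $|\rho-p/q|\,2^v\le\max\{1,|\rho|\}\le2\tau$. So the root mean square of this difference per coordinate is at most $\frac12+\frac\tau2+2\tau\le3\tau$. As $\frac12\log(1+9\tau^2)\le\ell+1.6$, (23) gives
$$J(V_k+\rho V_{k'})\le J(V_2+V_3)+16\ell(\delta_n+5.6)+\ell+4.2.$$
Substituting in (22) and using (21) and $\ell\ge1$,
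$$R_k-o(1)\le\eta+\delta_n+16\ell(\delta_n+5.6)+2\ell+5.2\le\eta+\ell(17\delta_n+97).$$
Letting $n\to\infty$ completes the proof. ∎

## Appendix C: Proofs of the Corollaries

### Proof of Corollary 4.3

By the symmetries of (4), take $\rho\in[x,2x]$ with $0<2x\le1$. Suppose $\omega_\infty(\rho)>y\ge2$. Then there are positive integers $p,q$ with
$$|p-q\rho|<\epsilon_q:=(1+q)^{-y}\le\tfrac14.$$
For fixed $p,q$, these $\rho$ have $d\rho/\rho$-measure at most $2\epsilon_q/(p-\epsilon_q)\le8\epsilon_q/(3p)$.

For fixed $q$, let $p_0$ be the least possible $p$. Then $qx<p_0+\frac14$, so every possible $p$ lies in $[p_0,2p_0]$. The reciprocals of these integers sum to at most $\frac32$. The total measure is thus at most
$$4\sum_{q\ge1}\epsilon_q\le16\Bigl(\frac{\pi^2}6-1\Bigr)2^{-y}<2^{4-y}\ln2.$$
Hence $\Pr\{\omega_\infty(\rho_k)>y\}\le2^{4-y}$. Take $y=5+\log(1/\varepsilon)$, use the union bound, and apply Theorem 4.1(b) with $\nu=\infty$. ∎

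### Proof of Corollary 4.4

Put $v=\max\{c_2,c_3\}=\frac12\log P+O(1)$. Then $C_1=v+O(1)$. One cell has length $v+O(1)$, and the others have bounded length. If $x_2,x_3$ are the allocations in the long cell, then
$$\Phi_k(s)=s+[v-s]_{x_2}+[v-s]_{x_3}+O(1).$$
The main term is concave on $[0,v]$, so $\mu_k=\min\{x_2+x_3,v\}+O(1)$. Up to $O(1)$, (2) and (3) become
$$R_1\le v-\max\{x_2,x_3\},\qquad R_k\le\min\{x_k,v-x_{k'}\}.$$
These inequalities imply $R_i+R_j\le v$ for $i\ne j$. Conversely, such a triple satisfies them with $x_k=R_k$. Theorem 4.1 now gives case 1, and it gives $\Lambda\ge-O(1)$ in all cases.

If $\rho$ is irrational, then $\omega_\nu(\rho)=o(\nu)$. Indeed, for any $\ell_0$, the finitely many pairs with $\ell(p,q)\le\ell_0$ contribute a bounded amount to (4), and the others contribute at most $\nu/\ell_0$. Theorem 4.1(b) with $\nu=v+O(1)$ therefore gives $\Lambda=o(\log P)$ in case 2.

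By the pairwise bounds, a sum-optimal triple has $R_i\ge v/2-\Lambda-O(1)$ for every $i$. In Theorem 4.7 we may take $\eta$ constant, and then $\delta\le4\Lambda+O(1)$. Consequently,
$$\Lambda\ge\frac{v}{138\,\ell(p,q)}-O(1)\qquad\text{whenever }1\le v\le e_{\rho_k}(p,q),$$
with a constant independent of $p$ and $q$. If $\rho_k=p/q$, this holds for all large $P$, which proves case 3. If $\rho_k$ is Liouville, choose pairs with $e_{\rho_k}(p,q)/\ell(p,q)\to\infty$, and choose $P$ so that $v=e_{\rho_k}(p,q)$. This completes case 2. ∎

### Proof of Corollary 4.5

Let $W$ denote the primary auxiliaries of [1]. Let $A$ consist of $Q$, $W$, $X_1$ and the public auxiliaries of senders 2 and 3. Under the PrMS factorizations of [1], $X_1$ and the four cognitive auxiliaries are independent given $(W,Q)$.

In either region, the last inequality for receiver 1 bounds $R_1$ plus the two public cognitive rates by $I(A;Y_1|Q)$, since its remaining terms cancel. If $U$ is the private auxiliary of sender $k$, the inequality for its private rate gives
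$$R_{kk}\le I(U;A,Y_k|Q)-I(U;W|Q)=I(U;Y_k|A)\le I(X_k;Y_k|A).$$

Given $A$, the inputs $X_2,X_3$ are independent and Gaussian. Write their variances as $z_2/P$ and $z_3/P$; these depend only on $Q$. By (1), every $g_{kj}^2$ with $j\in\{2,3\}$ is a positive constant times $P$. Adding the three bounds gives
$$R_1+R_2+R_3\le C_1+\tfrac12\,\mathbb E\log\frac{1+z_2+z_3}{(1+z_2)(1+z_3)}+O(1)\le\tfrac12\log P+O(1).$$
Each extra PrMS point of [1, Sec. IV-B] has $R_1\le C_1$ and $R_2,R_3=O(1)$. The bound is preserved under convex hulls. ∎

### Proof of Corollary 4.6

Suppose $|\rho|=2^{-\sigma}$ with $\sigma\ge2$. If $|q|\le2^{\sigma-1}$, then $e_\rho(p,q)\le1$. Otherwise $\ell(p,q)\ge\sigma-1$. So $\omega_\nu(\rho)\le\max\{1,\nu/(\sigma-1)\}$, and the same holds for $1/\rho$. Here we take $\nu=\frac12\log P$ and $\sigma=|1-\alpha|\nu$, so Theorem 4.1(b) gives $\Delta=O(1)$.

It remains to maximize the sum rate over $\mathfrak O$. Measure levels in units of $\frac12\log P$ and ignore bounded terms. By symmetry and concavity, both senders may use the same allocation.

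For $\alpha<1$, filling the cell $[\alpha-1,0]$ can only increase the bounds. If $x$ is allocated in $[0,\alpha]$, evaluating $\Phi_k$ at $s=0,1-\alpha,\alpha,1$ gives
$$\mu_k=\min\bigl\{2x+1-\alpha,\ x+\max\{\alpha,1-\alpha\},\ 1\bigr\}.$$
The sum rate is $1-3x+2\mu_k$. In the first three ranges of the table, it is maximized at $x=0$, $2\alpha-1$ and $\alpha/2$, respectively.

For $\alpha>1$, the only usable cell of positive length is $[\alpha-1,\alpha]$. With allocation $x\le1$, we get $\mu_k=\min\{2x,\alpha\}$. The sum rate $\alpha-3x+2\mu_k$ is maximized at $x=\min\{1,\alpha/2\}$. These values give the table. ∎
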